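# Sharp memory thresholds for black-box value determination with general function approximators

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapped value learning can fail with a nonconvex hypothesis class, even when the data are on-policy and the class contains the true value function. The Bridge algorithm avoids this by using a long lookahead and a growing collection of hypotheses. We determine how many hypotheses must be kept. We consider methods that store $k$ hypotheses, see stationary $j$-step segments only through rewards and hypothesis values, and request one new hypothesis at a time by giving an arbitrary loss to a learner. Suppose the learner always does at least as well as the true value function. Then the best possible convergence factor at discount $\gamma$ is exactly $\gamma^j/\cos\frac{\pi}{k+2}$ when this number is below 1, and no method is guaranteed to converge when it is above 1. A new algorithm with fixed coefficients approaches the optimal factor. For least-squares losses the threshold is $\gamma^j=\frac{k+1}{k+3}$, even with exact minimization over a finite class. For arbitrary losses, exact minimization reduces the required memory by at most a constant factor.

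## 1 Introduction

Most methods for value determination repeat one step. They freeze some earlier approximations, build a loss from them, and ask a supervised learner for a hypothesis with small loss. Fitted value iteration freezes one approximation, usually called the target network. We ask when a scheme of this kind can be guaranteed to converge, whatever hypothesis class the learner uses.

The usual guarantees restrict the class. It may be an averager [Gordon, 1995], linear [Tsitsiklis and Van Roy, 1997], or nearly closed under backups [Munos and Szepesvári, 2008]. Later analyses of nonlinear temporal-difference learning and target networks assume conditioning or curvature properties [Brandfonbrener and Bruna, 2020; Fellows *et al.*, 2023; Asadi *et al.*, 2023]. The tournament of Xie and Jiang [2021] handles arbitrary realizable classes, but it searches over pairs of hypotheses rather than calling a learner.

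Papavassiliou and Russell [1999] gave a reduction to agnostic learning for arbitrary classes. Their Bridge algorithm has two costs. Its error bound is finite only if $\gamma^j<2/3$, so the lookahead $j$ must be comparable to the horizon. At a fixed lookahead, the number of hypotheses it stores also grows with the requested accuracy. Compact representation is the reason for using function approximation, so we would like to know how much of this storage is necessary.

We answer this question for *black-box* methods, which see states only through hypotheses. Let such a method store $k$ hypotheses, and let $V^*$ be the true value function.

* **Arbitrary losses.** Suppose the learner's loss is never worse than that of $V^*$. Convergence can be guaranteed if $\gamma^j<\cos\frac{\pi}{k+2}$, and cannot if $\gamma^j>\cos\frac{\pi}{k+2}$. In the first case the optimal convergence factor is the ratio of the two sides.
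* **Least squares with arbitrary labels.** The threshold is $\gamma^j=\frac{k+1}{k+3}$. Above it, every method fails on a class of $k+2$ functions containing $V^*$, even with exact minimization and however ties are broken.
* **Arbitrary losses with exact minimization.** Order $(1-\gamma^j)^{-1/2}$ hypotheses are still necessary.

With one-step data, the required memory is therefore about $\pi/\sqrt{2(1-\gamma)}$ hypotheses in the first setting and $2/(1-\gamma)$ in the second. Neither number depends on the class or on the accuracy.

Section 2 defines the model and Section 3 proves the lower bounds. Section 4 gives the matching algorithms. Section 5 treats misspecified classes and finite samples. Section 6 discusses related methods and the limits of the model.

## 2 Definitions

### 2.1 MDP

Fixing a policy gives a Markov chain with rewards. We assume that it has a stationary distribution $\mu$ and square-integrable rewards, which may depend on the transition. The discount factor is $\gamma\in(0,1)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. Complex inner products are conjugate-linear in the first argument.

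A *segment* is a trace $(X_0,R_1,X_1,\dots,R_j,X_j)$ with $X_0\sim\mu$. Put

$$\zeta=\gamma^j,\qquad G=\sum_{l=1}^j\gamma^{l-1}R_l,\qquad Pf(x)=\mathbf E[f(X_j)\mid X_0=x],\qquad A=I-\zeta P .$$

Stationarity gives $\|P\|\le1$, and the true value function satisfies $AV^*=\mathbf E[G\mid X_0]$. The temporal difference of $f$ is $\delta_f=f(X_0)-G-\zeta f(X_j)$, so

$$\mathbf E[g(X_0)\delta_f]=\langle g,A(f-V^*)\rangle. \tag{1}$$

Let $\|u\|_A^2=\langle u,Au\rangle$. Expanding and using $\|P\|\le1$ gives

$$(1-\zeta)\|u\|^2\le\|u\|_A^2,\qquad \|A^*u\|^2\le2\|u\|_A^2. \tag{2}$$

### 2.2 Function Approximation

The *profile* of functions $f_1,\dots,f_m$ is the joint distribution of the rewards and all the values $f_i(X_l)$ along a segment. It is what unlimited data would reveal if states could be seen only through these functions.

A *method of width $k\ge1$* has registers $g_1,\dots,g_k$, which initially hold the zero function. Each round has three steps.

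1. The method chooses a loss $L(h)$, which may be any real function of the profile of $(g_1,\dots,g_k,h)$.
2. A learner returns some $h\in L^2(\mu)$.
3. The method is told that profile. It either discards $h$ or writes it over one register.

The answer after $n$ rounds is $V_n(x)=\Phi(g_1(x),\dots,g_k(x))$, for any measurable $\Phi$. All choices may depend on random bits and on every profile seen so far. Only the number of stored hypotheses is limited. A weighted average of $m$ hypotheses occupies $m$ registers.

A *regression method* uses only losses $\mathbf E(h(X_0)-Y)^2$. The label $Y$ may be any square-integrable function of the rewards and the values $g_i(X_l)$. Fitted value iteration is a regression method of width 1. Bridge and averaged-target methods [Anschel *et al.*, 2017] are regression methods of larger width. General methods include those that minimize the squared temporal difference, and those that fit a value function and an auxiliary function in alternation.

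We distinguish three guarantees on the learner.

* It is *exact* for a class $\mathcal H$ if it always returns a minimizer of $L$ over $\mathcal H$.
* It is *$(h^\circ,\epsilon)$-competitive* if it always achieves $L(h)\le L(h^\circ)+\epsilon$.
* It is *adequate* if it is $(V^*,0)$-competitive.

An exact learner for any class containing $V^*$ is adequate. A method *attains the factor* $\lambda<1$ if $\|V_n-V^*\|=O(\lambda^n)$ for every chain and every adequate learner.

Throughout, $\kappa=\cos\frac{\pi}{k+2}$. The path on $k+1$ vertices has largest eigenvalue $2\kappa$, so for real $x_0,\dots,x_k$,

$$\sum_{a=1}^k x_{a-1}x_a\le\kappa\sum_{a=0}^kx_a^2. \tag{3}$$

Equality holds for the unit vector $x_a=\sqrt{2/(k+2)}\,\sin\frac{(a+1)\pi}{k+2}$ [Fejér, 1916].

## 3 Nonconvergence with Few Hypotheses

### 3.1 Decoys

Call $h$ a *decoy* for $g_1,\dots,g_k$ if $(g_1,\dots,g_k,h)$ and $(g_1,\dots,g_k,V^*)$ have the same profile.

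**Lemma 1** *A decoy $h$ for the current registers has the same loss as $V^*$, for every loss. Every answer formed from those registers has error at least $\frac12\|h-V^*\|$.*

*Proof.* The first claim is immediate. Equal profiles also give $\|\Phi(g)-V^*\|=\|\Phi(g)-h\|$, and the second claim follows from the triangle inequality. ∎

All our examples are linear-Gaussian. Take a finite-dimensional Euclidean space, a vector $v$, and a linear map $M$ of norm less than 1. Let

$$X\sim N(0,I),\qquad X'\mid X\sim N(M^\top X,\;I-M^\top M),\qquad R=w\cdot(X-MX'),$$

where $w=(I-MM^\top)^{-1}(I-\zeta M)v$. Then $X'\sim N(0,I)$, and for all vectors $f,g$,

$$\mathbf E[(f\cdot X)(g\cdot X')]=f\cdot Mg,\qquad \mathbf E[R\,(f\cdot X)]=f\cdot(I-\zeta M)v,\qquad \mathbf E[R\,(f\cdot X')]=0. \tag{4}$$

In particular $\mathbf E[R+\zeta\,v\cdot X'\mid X]=v\cdot X$.

Define the chain $\mathcal G(M,v)$ on states $(x,p)$, with phase $p\in\{0,\dots,j-1\}$. If $p<j-1$, it moves to $(x,p+1)$ with reward 0. From $(X,j-1)$ it moves to $(X',0)$ with reward $R$. Under the stationary distribution, the phase is uniform and independent of $x\sim N(0,I)$.

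Identify a vector $f$ with the function $(x,p)\mapsto\gamma^{j-1-p}f\cdot x$. Then $\|f\|\ge\gamma^{j-1}|f|$. The vector $v$ satisfies the Bellman equation, so $V^*=v$. Every segment contains exactly one move from $X$ to $X'$. Given the starting phase, everything observed about vectors $f_i$ is therefore a fixed function of $R$, the $f_i\cdot X$ and the $f_i\cdot X'$.

To obtain decoys we let $M$ rotate. Regard $\mathbb C^d$, with Hermitian product $(f,g)$, as a real space with $f\cdot g=\operatorname{Re}(f,g)$.

**Lemma 2** *Let $\rho=(1+i\nu)/2$ with $\nu$ real, and suppose $\sigma:=1/(2|\rho|)<\zeta$. Let $\zeta M$ be multiplication by $1/(2\bar\rho)$ on $\mathbb C^d$. In $\mathcal G(M,v)$, the vector $v+u$ is a decoy for vectors $g_1,\dots,g_k$ whenever*

$$(v,u)=-\rho|u|^2\qquad\text{and}\qquad(g_l,u)=0\ \text{ for all } l. \tag{5}$$

*Proof.* The norm of $M$ is $\sigma/\zeta<1$. The variables involved are centered and jointly Gaussian, so it suffices to compare covariances using (4).

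Since $(g_l,u)=0$ and $M$ is a complex scalar, both $u\cdot X$ and $u\cdot X'$ are uncorrelated with $g_l\cdot X$ and $g_l\cdot X'$. They are also uncorrelated with $R$, because

$$((I-\zeta M)v,u)=-(\rho-\tfrac12)|u|^2$$

is purely imaginary. Finally, $\operatorname{Re}\rho=\frac12$ gives $|v+u|=|v|$, and the covariance matrix of $(f\cdot X,f\cdot X')$ depends only on $|f|$. ∎

### 3.2 Arbitrary losses

**Theorem 1** *Let $0<\lambda\le1$ and $\lambda\kappa<\zeta$. There are a linear-Gaussian chain and a constant $c'>0$ with the following property. Against every method of width $k$, some adequate learner forces $\|V_n-V^*\|\ge c'\lambda^n$ for all $n$.*

*Proof.* Choose $\sigma\in(\lambda\kappa,\zeta)$ and a corresponding $\rho$. Use the chain of Lemma 2 on $\mathbb C^{k+2}$, with $|v|=1$. Put $c=2\sigma\sqrt{1-\lambda\kappa/\sigma}$. In round $n$ the learner will return a decoy $v+u$ with $|u|=c\lambda^n$.

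Let $e_0=-v$. Let $v+e_1,\dots,v+e_m$, with $m\le k$, be the earlier outputs still in the registers, from oldest to newest. Write $\ell_b=|e_b|$. We maintain the invariant

$$(e_a,e_b)=\rho\,\ell_b^2\qquad(a<b). \tag{6}$$

Deleting an output preserves it. We seek $u=e_{m+1}$, of length $\ell_{m+1}=c\lambda^n$, such that (6) continues to hold. Such a $u$ satisfies (5), since every nonzero register has the form $e_a-e_0$.

Let $\Gamma$ be the Hermitian matrix indexed by $0,\dots,m+1$ with diagonal $\ell_b^2$ and upper entries (6). The dimension is at least $m+2$, so $u$ exists if $\Gamma$ is positive semidefinite.

For a complex vector $z$, put $S_b=z_0+\dots+z_b$ and $S_{-1}=0$. Using $\rho+\bar\rho=1$,

$$z^*\Gamma z=\sum_b\ell_b^2\Big(|z_b|^2+2\operatorname{Re}(\rho\bar S_{b-1}z_b)\Big)=\sum_b\ell_b^2\Big(|S_b|^2-2\operatorname{Re}(\bar\rho\,\bar S_{b-1}S_b)\Big).$$

Let $x_b=\ell_b|S_b|$. We have $\ell_1/\ell_0\le c$, and $\ell_b/\ell_{b-1}\le\lambda$ for $b\ge2$. Applying (3) to the at most $k+1$ numbers $x_1,\dots,x_{m+1}$ gives

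$$z^*\Gamma z\;\ge\;\sum_{b\ge0}x_b^2-\frac c\sigma x_0x_1-\frac\lambda\sigma\sum_{b\ge2}x_{b-1}x_b\;\ge\;x_0^2-\frac c\sigma x_0x_1+\Big(1-\frac{\lambda\kappa}\sigma\Big)x_1^2 .$$

The last expression is a perfect square by the choice of $c$. So the decoy exists in every round, and the learner is adequate by Lemma 1. The decoy available in round $n+1$ shows, again by Lemma 1, that $\|V_n-V^*\|\ge\frac12\gamma^{j-1}c\lambda^{n+1}$. ∎

### 3.3 Least squares

**Theorem 2** *Let $\zeta>\frac{k+1}{k+3}$. There are a linear-Gaussian chain and a class $\mathcal H$ of $k+2$ functions, containing $V^*$, with the following property. For every regression method of width $k$ and every exact learner, $\|V_n-V^*\|\ge\gamma^{j-1}$ for all $n$.*

*Proof.* Choose $\sigma\in(\frac{k+1}{k+3},\zeta)$. Then there is a number $s$ with $k(1-\sigma)<s<3\sigma-1$. The matrix of order $k+1$ with diagonal $s$ and other entries $-(1-\sigma)$ is positive definite. It is therefore the Gram matrix of a basis $f_0,\dots,f_k$ of $\mathbb R^{k+1}$. Choose $f_*$ with $f_*\cdot f_i=1-\sigma$ for every $i$.

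On $\mathbb R\times\mathbb R^{k+1}$ put

$$\zeta M=\operatorname{diag}(\sigma,-\sigma I),\qquad v=(-\sqrt{1+\sigma},f_*),\qquad u_i=(\sqrt{1+\sigma},f_i).$$

Let $h_i=v+u_i=(0,f_*+f_i)$. Use the chain $\mathcal G(M,v)$ and the class $\mathcal H=\{v,h_0,\dots,h_k\}$. For $l\ne i$, direct calculation gives

$$u_i\cdot h_l=u_i\cdot Mh_l=u_i\cdot(I-\zeta M)v=0,\qquad|h_i|^2-|v|^2=s+1-3\sigma<0 .$$

Suppose that $v$ has not yet been returned. Some $h_i$ is then absent from the registers. By (4), $u_i\cdot X$ is independent of the phase, the rewards and the register values jointly. Hence $\mathbf E[u_i(X_0)Y]=0$ for every permitted label, and

$$L(h_i)-L(v)=\|h_i\|^2-\|v\|^2<0 .$$

By induction, $v$ is never returned. The answer therefore does not depend on the first coordinate of $x$, and its error is at least $\gamma^{j-1}\sqrt{1+\sigma}$. ∎

### 3.4 Arbitrary losses with an exact learner

The learner in Theorem 1 is adequate but need not be exact. To defeat exact minimization, we build a class in which *every* set of $k$ wrong hypotheses has many decoys. The next lemma is proved in Appendix A.

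**Lemma 3** *Let $m\ge2$ and $\nu=1/(24m)$. For every sufficiently large multiple $d$ of $96m$, there are disjoint sets $C_1,C_2\subset\{\pm1\}^d$, each of size $N=\lceil e^{d/(256m)}\rceil$, with the following property. For any distinct $w_1,\dots,w_m\in C_1\cup C_2$ and any $\nu_1,\dots,\nu_m\in\{0,\pm\nu\}$, each set contains at least $N^{1/10}$ words $w$ satisfying $w\cdot w_i=\nu_id$ for all $i$.*

**Theorem 3** *Let $48k<\zeta/\sqrt{1-\zeta^2}$. There are linear-Gaussian chains with arbitrarily large finite classes $\mathcal H=\{V^*\}\cup\mathcal H_0$ such that the following holds for every method of width $k$.*

*(a) Some exact learner forces $\|V_n-V^*\|\ge\gamma^{j-1}/2$ for all $n$.*

*(b) The exact learner that breaks ties uniformly at random forces the same bound through round $n$, with probability at least $1-n|\mathcal H_0|^{-1/10}$.*

*Proof.* Apply Lemma 3 with $m=2k$, so that $\nu=1/(48k)$. The hypothesis says that $(1+\nu^2)^{-1/2}<\zeta$, so Lemma 2 applies with $\rho=(1+i\nu)/2$. In $\mathbb C^{1+d}$ put

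$$v=(-\sqrt2\,\bar\rho,\,0),\qquad u_{a,b}=\Big(\frac1{\sqrt2},\,\frac{a+ib}{2\sqrt d}\Big),\qquad\mathcal H_0=\{v+u_{a,b}:a\in C_1,\ b\in C_2\}.$$

Then $|u_{a,b}|=1$, $(v,u_{a,b})=-\rho$, and

$$(u_{a',b'},u_{a,b})=\frac12+\frac{a'\cdot a+b'\cdot b+i(a'\cdot b-b'\cdot a)}{4d}.$$

Suppose that all nonzero registers hold members $v+u_{a',b'}$ of $\mathcal H_0$. Condition (5) holds for $u_{a,b}$ if, for each of these registers,

$$a'\cdot a=0,\qquad b'\cdot a=-\nu d,\qquad a'\cdot b=\nu d,\qquad b'\cdot b=0 .$$

These conditions involve at most $2k$ distinct words. Pad the list to $2k$ words if necessary. Lemma 3 gives at least $N^{1/10}$ choices for each of $a$ and $b$, hence at least $|\mathcal H_0|^{1/10}$ decoys.

Until $V^*$ is returned, it therefore either fails to minimize the loss or ties with at least that many wrong hypotheses. Lemma 1 gives (a), and a union bound over the rounds gives (b). ∎

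## 4 The Trestle Algorithm

We now match Theorem 1. The Trestle algorithm stores the last $k$ outputs and asks the learner to minimize a fixed combination of the observable quantities (1). A single round need not reduce the error. The coefficients are chosen so that the learner's guarantees, added over all rounds, bound a weighted sum of squared errors.

Suppose $\zeta<\kappa$. Choose $\lambda\in(\zeta/\kappa,1)$, and put

$$\eta=\lambda\kappa-\zeta,\qquad\omega=\zeta+i\sqrt{1-\zeta^2}.$$

With $w_{-1}=0$, define for $0\le a,s\le k$

$$w_a=\sqrt{\tfrac2{k+2}}\,\sin\tfrac{(a+1)\pi}{k+2}\;\omega^{-a},\qquad c_a=w_a-\lambda w_{a-1},\qquad r_s=\sum_{a=0}^{k-s}\bar c_{a+s}c_a,$$

$$p_s=\operatorname{Re}(\omega r_s),\qquad q_s=\operatorname{Re}(\omega\bar r_s).$$

**Trestle.** Set $h_t=0$ for $t\le0$. In round $t$, obtain $h_t$ from the learner using the loss

$$L_t(h)=\mathbf E\Big[(p_0+\eta)\,h(X_0)\delta_h+\sum_{s=1}^k\lambda^s\big(p_s\,h_{t-s}(X_0)\,\delta_h+q_s\,h(X_0)\,\delta_{h_{t-s}}\big)\Big].$$

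Write $h_t$ over $h_{t-k}$. The answer after round $n$ is $h_n$.

The loss is an expectation over a single segment, so no state has to be visited twice. It is a strongly convex quadratic in the function $h$. The answer is one output of the learner, so it belongs to the learner's class.

### 4.1 Convergence of the Trestle algorithm

The first lemma turns one inequality per round into a convergence bound.

**Lemma 4** *Let $Q(z_0,\dots,z_k)=\sum_{s=0}^k\langle z_0,M_sz_s\rangle$ for bounded operators $M_s$. Let $\|\cdot\|_*$ be a norm, and let $\eta>0$ and $0<\lambda\le1$. Suppose that every finitely supported sequence $(v_t)$ satisfies*

$$\sum_tQ(v_t,\dots,v_{t-k})\ge\eta\sum_t\|v_t\|_*^2. \tag{7}$$

*Suppose also that $u_t=u_0$ for $t\le0$, and that for $t\ge1$*

$$Q(u_t,\lambda u_{t-1},\dots,\lambda^ku_{t-k})\le K\|u_t\|_*+\epsilon .$$

*Then, with $C=2k\eta^{-1}\sum_s\|M_s\|$,*

$$\sum_{t=1}^n\lambda^{2(n-t)}\|u_t\|_*^2\le C\lambda^{2n}\|u_0\|^2+\Big(\frac{K^2}{\eta^2}+\frac{2\epsilon}\eta\Big)\sum_{t=1}^n\lambda^{2(n-t)} .$$

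*Proof.* Apply (7) to $v_t=\lambda^{-t}u_t$ for $1-k\le t\le n$, with $v_t=0$ otherwise. Terms on the left outside this range vanish. Each of the $k$ terms with $t\le0$ is at most $\|u_0\|^2\sum_s\|M_s\|$. Each term with $1\le t\le n$ is at most

$$\lambda^{-2t}(K\|u_t\|_*+\epsilon)\le\lambda^{-2t}\Big(\frac\eta2\|u_t\|_*^2+\frac{K^2}{2\eta}+\epsilon\Big).$$

Rearrange and multiply by $2\lambda^{2n}/\eta$. ∎

**Lemma 5** *The Trestle coefficients satisfy*

$$\eta+\sum_{s=0}^k\lambda^sp_s=0,\qquad\eta+\sum_{s=0}^k\lambda^sq_s=2\lambda\kappa(1-\zeta^2)=:\beta. \tag{8}$$

*Moreover, (7) holds with $\|\cdot\|_*=\|\cdot\|_A$ for*

$$Q(z_0,\dots,z_k)=(p_0+\eta)\langle z_0,Az_0\rangle+\sum_{s=1}^k\big(p_s\langle z_s,Az_0\rangle+q_s\langle z_0,Az_s\rangle\big).$$

*Proof.* Telescoping gives $\sum_{a\le b}\lambda^{b-a}c_a=w_b$. By the equality case of (3),

$$\sum_{s=0}^k\lambda^sr_s=\sum_{b=0}^k\bar c_bw_b=1-\lambda\sum_{b=1}^k\bar w_{b-1}w_b=1-\lambda\kappa\bar\omega .$$

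Thus $\sum_s\lambda^sp_s=\zeta-\lambda\kappa$ and $\sum_s\lambda^sq_s=\zeta-\lambda\kappa(2\zeta^2-1)$. This proves (8).

For every complex-valued $z\in L^2(\mu)$,

$$\operatorname{Re}\big(\omega\langle z,Az\rangle\big)=\zeta\|z\|^2-\zeta\operatorname{Re}\big(\omega\langle z,Pz\rangle\big)\ge0 .$$

Take $z_t=\sum_ac_av_{t-a}$. Collecting terms by lag gives

$$\sum_t\langle z_t,Az_t\rangle=\sum_t\Big(r_0\langle v_t,Av_t\rangle+\sum_{s=1}^k\big(r_s\langle v_{t-s},Av_t\rangle+\bar r_s\langle v_t,Av_{t-s}\rangle\big)\Big).$$

Multiply by $\omega$ and take real parts. The left side becomes nonnegative, and the right side becomes $\sum_tQ(v_t,\dots,v_{t-k})-\eta\sum_t\|v_t\|_A^2$. ∎

**Theorem 4** *Let $\zeta/\kappa<\lambda<1$. There is a constant $C$, depending only on $k,\zeta,\lambda$, such that Trestle with any $(h^\circ,\epsilon)$-competitive learner satisfies*

$$\sum_{t=1}^n\lambda^{2(n-t)}\|h_t-h^\circ\|_A^2\le C\lambda^{2n}\|h^\circ\|^2+\Big(\frac{2\beta^2}{\eta^2}\|h^\circ-V^*\|^2+\frac{2\epsilon}\eta\Big)\sum_{t=1}^n\lambda^{2(n-t)}. \tag{9}$$

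*In particular, with any adequate learner,*

$$\|h_n-V^*\|\le\sqrt{C/(1-\zeta)}\;\lambda^n\|V^*\| .$$

*Proof.* Put $u_t=h_t-h^\circ$ and $e=h^\circ-V^*$. The coefficients of the functions multiplying $\delta_h$ in $L_t$ sum to zero by (8), so we may subtract $h^\circ$ from each of those functions. Using (1) and $p_0=q_0$, we obtain

$$L_t(h_t)-L_t(h^\circ)=Q(u_t,\lambda u_{t-1},\dots,\lambda^ku_{t-k})+\beta\langle u_t,Ae\rangle .$$

The left side is at most $\epsilon$. By (2), $|\langle u_t,Ae\rangle|\le\sqrt2\,\|u_t\|_A\|e\|$. Lemmas 4 and 5, with $K=\sqrt2\,\beta\|e\|$, give (9). The constant does not depend on the chain, because $\|A\|\le2$.

For the last claim, set $h^\circ=V^*$ and $\epsilon=0$, keep only the term $t=n$, and use (2). ∎

**Corollary 1** *Consider methods of width $k$ with lookahead $j$. If $\gamma^j<\cos\frac\pi{k+2}$, the infimum of the attainable factors is exactly*

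$$\frac{\gamma^j}{\cos\frac\pi{k+2}} .$$

*If $\gamma^j>\cos\frac\pi{k+2}$, no method converges for every chain and every adequate learner.*

*Proof.* Theorem 4 attains every factor between $\zeta/\kappa$ and 1. Theorem 1 excludes every factor below $\zeta/\kappa$. For the second claim, take $\lambda=1$ in Theorem 1. ∎

### 4.2 A least-squares version

To match Theorem 2 we need different coefficients. They are constructed explicitly in Appendix B.

**Lemma 6** *For every $k\ge1$ there are real numbers $a_0,\dots,a_k,b_1,\dots,b_k$, with $a_0=\frac2{k+1}$, such that*

$$W(\theta)=a_0+2\sum_{s=1}^ka_s\cos s\theta\qquad\text{and}\qquad B(\theta)=\sum_{s=1}^kb_se^{is\theta}$$

*satisfy $W(0)=B(0)=1$ and $W(\theta)\ge|B(\theta)|$ for all $\theta$.*

Put $D=\sum_{s=1}^k\lambda^s\big(\frac{b_s}{2\zeta}-a_s\big)$. At $\lambda=1$,

$$D-a_0=\frac12\Big(\frac1\zeta-\frac{k+3}{k+1}\Big).$$

If $\zeta<\frac{k+1}{k+3}$, we can therefore fix $\lambda\in(0,1)$ with $D>a_0$. Keep the last $k$ outputs as before, and in round $t$ regress on

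$$Y_t=\frac1D\sum_{s=1}^k\lambda^s\Big[\frac{b_s}{2\zeta}\big(G+\zeta h_{t-s}(X_j)\big)-a_sh_{t-s}(X_0)\Big].$$

**Theorem 5** *Let $\zeta<\frac{k+1}{k+3}$. With any adequate learner, this regression method of width $k$ satisfies $\|h_n-V^*\|\le C'\lambda^n\|V^*\|$, where $C'$ depends only on $k,\zeta,\lambda$.*

*Proof.* Put $u_t=h_t-V^*$. By the definition of $D$,

$$\mathbf E[Y_t\mid X_0]-V^*=\frac1D\sum_{s=1}^k\lambda^s\big(\tfrac12b_sP-a_sI\big)u_{t-s}.$$

Adequacy says that $\|u_t\|^2\le2\langle u_t,\mathbf E[Y_t\mid X_0]-V^*\rangle$. Equivalently, $Q(u_t,\lambda u_{t-1},\dots,\lambda^ku_{t-k})\le0$, where

$$Q(z_0,\dots,z_k)=D\|z_0\|^2+\sum_{s=1}^k\langle z_0,(2a_sI-b_sP)z_s\rangle .$$

For finitely supported $(v_t)$, let $\hat v(\theta)=\sum_tv_te^{it\theta}$. Parseval's identity gives

$$\sum_tQ(v_t,\dots,v_{t-k})-(D-a_0)\sum_t\|v_t\|^2=\frac1{2\pi}\int_0^{2\pi}\Big(W\|\hat v\|^2-\operatorname{Re}\big(B\langle\hat v,P\hat v\rangle\big)\Big)d\theta .$$

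The integrand is nonnegative by Lemma 6 and $\|P\|\le1$. Apply Lemma 4 with $\eta=D-a_0$ and $K=\epsilon=0$. ∎

### 4.3 Examples

For $k=1$, the method of Section 4.2 is ordinary fitted value iteration, and both thresholds equal $1/2$. With one target network and a learner that is only known to be adequate, no change of loss raises this threshold.

For one-step data, the smallest widths at which Theorems 4 and 5 apply are as follows.

| $\gamma$ | Arbitrary loss | Least squares |
|---|---|---|
| 0.8 | 3 | 8 |
| 0.9 | 5 | 18 |
| 0.99 | 21 | 198 |
| 0.999 | 69 | 1998 |

The arbitrary-loss entries are optimal by Theorem 1. The least-squares entries are within one of optimal by Theorem 2, since the next smaller width lies exactly on the threshold.

The two-state examples of Papavassiliou and Russell [1999] have $\gamma=0.8$. In the first, $V^*$ belongs to the class, but fitted value iteration stops at a wrong function. By Theorem 4, Trestle converges to $V^*$ there with one-step data and three stored hypotheses.

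## 5 Extensions

### 5.1 Misspecified classes and suboptimal learning

A constant-factor increase in width makes Trestle robust to both kinds of error.

**Corollary 2** *Let $k+2\ge\pi/\sqrt{1-\zeta}$ and $\lambda=(1+\zeta)/(2\kappa)$. Then $\lambda<1$. Run Trestle with an $(h^\circ,\epsilon)$-competitive learner, and independently draw $\tau\in\{1,\dots,n\}$ with $\Pr[\tau=t]\propto\lambda^{2(n-t)}$. Then*

$$\big(\mathbf E_\tau\|h_\tau-V^*\|^2\big)^{1/2}\le\Big(1+\frac{12}{\sqrt{1-\zeta}}\Big)\|h^\circ-V^*\|+\frac{2\sqrt\epsilon}{1-\zeta}+C''\lambda^n\|h^\circ\|,$$

*where $C''$ depends only on $k$ and $\zeta$.*

*Proof.* The inequality $\cos x>1-x^2/2$ gives $\kappa>(1+\zeta)/2$, so $\lambda<1$. Here $\eta=(1-\zeta)/2$ and $\beta/\eta=2(1+\zeta)^2\le8$. Divide (9) by $\sum_t\lambda^{2(n-t)}\ge1$. Then use (2), the triangle inequality, and $8\sqrt2<12$. ∎

We can draw $\tau$ in advance and stop at that round, so no extra register is needed.

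The relative error has the same order as the bound $(1-\zeta^2)^{-1/2}$ for linear classes [Tsitsiklis and Van Roy, 1999]. Lower bounds for the linear problem are given by Mou *et al.* [2020] and Amortila *et al.* [2023]. Corollary 2 obtains this order for any class, with an answer inside the class.

### 5.2 Finite samples

Let $\hat{\mathbf E}$ be the average over a fixed collection of segments, and put

$$\Delta=\sup_{f,g\in\mathcal H\cup\{0\}}\big|(\hat{\mathbf E}-\mathbf E)[g(X_0)\delta_f]\big| .$$

By Cauchy–Schwarz and $\lambda\kappa>\zeta$,

$$|r_s|\le r_0\le1+\lambda^2-2\lambda\kappa\zeta\le4(1-\zeta).$$

The coefficients of $L_t$ thus have total absolute value at most $(8k+5)(1-\zeta)$. Minimizing the empirical loss over $\mathcal H$ is therefore $(h^\circ,\epsilon)$-competitive for every $h^\circ\in\mathcal H$, with

$$\epsilon=2(8k+5)(1-\zeta)\Delta .$$

This holds in all rounds simultaneously, so one data set can be reused. The argument does not require independent segments. If the $m$ segments are independent, $\mathcal H$ is finite, and rewards and hypotheses are bounded, Hoeffding's inequality gives $\Delta=O(\sqrt{\log(2|\mathcal H|/\alpha)/m})$ with probability $1-\alpha$. We do not claim that the resulting sample complexity is optimal.

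## 6 Other Approaches

### 6.1 Alternatives

The closest work is Bridge [Papavassiliou and Russell, 1999]. We take from it the idea of treating the learner as a black box and combining several of its outputs.

Averaged targets [Anschel *et al.*, 2017] use several networks to reduce variance, and fixed-horizon methods [De Asis *et al.*, 2020] keep one approximation per horizon step. Van der Laan and Kallus [2025] remove the assumption of closure under backups by reweighting off-policy data. None of these works determines the memory that an arbitrary class requires.

The moments (1) are familiar from minimax and test-function methods [Uehara *et al.*, 2020; Zanette and Wainwright, 2022]. Those methods, like the tournament of Xie and Jiang [2021], test each candidate against an entire class. That is a stronger operation than one call to our learner.

Our lower bounds do not cover such an operation. Nor do they cover methods that use parameter gradients, separate state features, or a table of past predictions indexed by sampled states. Similar restrictions on access to states appear in the definition of model-free learning by Sun *et al.* [2019] and in the aliased setting of Amortila *et al.* [2023].

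Several proof ideas are borrowed. Summing exponentially weighted quadratic inequalities is standard in the control-theoretic analysis of optimization [Lessard *et al.*, 2016]. Theorem 1 uses a resisting oracle in the sense of Nemirovski and Yudin [1983]. Theorem 3 is modeled on the random tournaments of Erdős [1963], in which every small set of players is beaten by another player.

### 6.2 New Directions

We have not settled what happens when $\zeta$ equals a threshold. For arbitrary losses with exact learners, Theorems 3 and 4 determine the order of the required width but leave its constant open. Our hard chains have Gaussian states and rewards, and it would be useful to have finite examples with the same thresholds. Finally, Lemma 5 relies on the backup being affine. The corresponding threshold for nonlinear contractions, such as the backup for optimal stopping, remains to be found.

## 7 Conclusion

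On-policy value determination with an arbitrary hypothesis class needs neither a long lookahead nor a growing representation. If the learner does as well as the true value function, a fixed window of earlier hypotheses gives geometric convergence from one-step data.

For black-box methods, the window must grow with the horizon. Its length is linear in the horizon for least squares, and proportional to the square root of the horizon for the best loss. With adequate learners, the formula $\gamma^j/\cos\frac\pi{k+2}$ gives the exact tradeoff among lookahead, memory and convergence rate.

## References

[Amortila *et al.*, 2023] P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.

[Anschel *et al.*, 2017] O. Anschel, N. Baram, and N. Shimkin. Averaged-DQN: Variance reduction and stabilization for deep reinforcement learning. *ICML*, 2017.

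[Asadi *et al.*, 2023] K. Asadi, S. Sabach, Y. Liu, O. Gottesman, and R. Fakoor. TD convergence: An optimization perspective. *NeurIPS*, 2023.

[Brandfonbrener and Bruna, 2020] D. Brandfonbrener and J. Bruna. Geometric insights into the convergence of nonlinear TD learning. *ICLR*, 2020.

[Cover and Thomas, 2006] T. Cover and J. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

[De Asis *et al.*, 2020] K. De Asis, A. Chan, S. Pitis, R. Sutton, and D. Graves. Fixed-horizon temporal difference methods for stable reinforcement learning. *AAAI*, 2020.

[Erdős, 1963] P. Erdős. On a problem in graph theory. *Mathematical Gazette*, 47, 1963.

[Fejér, 1916] L. Fejér. Über trigonometrische Polynome. *Journal für die reine und angewandte Mathematik*, 146, 1916.

[Fellows *et al.*, 2023] M. Fellows, M. Smith, and S. Whiteson. Why target networks stabilise temporal difference methods. *ICML*, 2023.

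[Gordon, 1995] G. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.

[Lessard *et al.*, 2016] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26, 2016.

[Mou *et al.*, 2020] W. Mou, A. Pananjady, and M. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. Preprint, 2020.

[Munos and Szepesvári, 2008] R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *JMLR*, 9, 2008.

[Nemirovski and Yudin, 1983] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Papavassiliou and Russell, 1999] V. Papavassiliou and S. Russell. Convergence of reinforcement learning with general function approximators. *IJCAI*, 1999.

[Sun *et al.*, 2019] W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*, 2019.

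[Tsitsiklis and Van Roy, 1997] J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.

[Tsitsiklis and Van Roy, 1999] J. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes. *IEEE Transactions on Automatic Control*, 44, 1999.

[Uehara *et al.*, 2020] M. Uehara, J. Huang, and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. *ICML*, 2020.

[van der Laan and Kallus, 2025] L. van der Laan and N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.

[Xie and Jiang, 2021] T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

[Zanette and Wainwright, 2022] A. Zanette and M. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. *NeurIPS*, 2022.

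## A Proof of Lemma 3

Fix $m$ and let $d\to\infty$. Implied constants may depend on $m$.

We use two standard estimates from the method of types [Cover and Thomas, 2006, Chapter 11]. First, the empirical distribution of $d$ uniform draws from $q$ symbols has relative entropy greater than $x$ from uniform with probability at most $(d+1)^qe^{-dx}$. Second, the lower bound on the size of a type class, together with $\mathrm{KL}\le\chi^2$, gives

$$\binom n{(n+S)/2}\ge\frac{2^ne^{-S^2/n}}{n+1}. \tag{10}$$

Call a word *even* if it has an even number of minus signs. Draw $2N$ independent uniform even words and divide them equally between $C_1$ and $C_2$.

**All tuples are nearly uniform.** Given $w_1,\dots,w_m$, partition the $d$ coordinates into cells according to their sign pattern $z\in\{\pm1\}^m$. Let $n_z$ be the size of a cell and $p(z)=n_z/d$. Call the tuple *good* if $p$ is within total variation $1/16$ of uniform.

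By Pinsker's inequality, a fixed tuple is bad with probability at most $2^m(d+1)^{2^m}e^{-d/128}$. The factor $2^m$ accounts for conditioning on evenness. There are $O(e^{d/256})$ tuples, so all are good with probability tending to 1. In that case all the words are distinct.

**A fractional solution.** Fix a good tuple and targets $\nu_i$. Let $\Sigma=\mathbf E_p[zz^\top]$. For a unit vector $\theta$, the variable $Z=\theta\cdot z$ has second moment 1 and fourth moment at most 3 under the uniform distribution. Since $\min(y,6)\ge y-y^2/24$,

$$\mathbf E_pZ^2\ge\mathbf E_p\min(Z^2,6)\ge1-\tfrac3{24}-\tfrac6{16}=\tfrac12 .$$

Thus $\Sigma\succeq I/2$. The function $\phi(z)=z\cdot\Sigma^{-1}(\nu_1,\dots,\nu_m)^\top$ satisfies

$$\mathbf E_p[\phi(z)z_i]=\nu_i,\qquad|\phi|\le2m\nu=\tfrac1{12},\qquad\mathbf E_p\phi^2\le2m\nu^2=\tfrac1{288m}.$$

**Exact rounding.** We prescribe the sum $S_z$ of a new word over each cell. Begin with a member of $\{-n_z,-n_z+2,\dots,n_z\}$ nearest to $n_z\phi(z)$.

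Call a cell *large* if $n_z\ge d/2^{m+1}$. By goodness, at least $7/8$ of the cells are large. Change one large cell's sum by 2 if necessary, so that words with the prescribed sums are even.

Two even words have inner product divisible by 4, since $4\mid d$. Each $\nu_id$ is also divisible by 4. The discrepancies $\sum_zS_zz_i-\nu_id$ are therefore multiples of 4, and they are $O(1)$.

For each $i$, there are two large cells whose patterns differ only in position $i$. Adding 2 to one sum and subtracting 2 from the other changes the $i$th discrepancy by 4, in either chosen direction. It preserves evenness and the other discrepancies. After $O(1)$ such moves all discrepancies vanish, and $S_z=n_z\phi(z)+O(1)$. For large $d$ the sums remain feasible, because only large cells were changed and $|\phi|\le1/12$.

**Counting.** Over the nonempty cells, $\sum_zS_z^2/n_z\le d/(288m)+O(1)$. By (10), a uniform even word has the prescribed sums with probability at least $e^{-d/(288m)-O(\log d)}$.

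Condition on the good tuple. Each of $C_1,C_2$ has at least $N-m$ other independent words. The expected number of solutions among them is at least

$$e^{d/(256m)-d/(288m)-O(\log d)}=N^{1/9-o(1)}.$$

By the Chernoff bound, for large $d$ the probability of fewer than $N^{1/10}$ solutions is at most $\exp(-N^{1/10})$. There are at most $2\cdot3^m(2N)^m$ choices of set, targets and tuple. A union bound completes the proof. ∎

## B Proof of Lemma 6

The normalized Fejér kernel

$$F_N(\theta)=\sum_{|s|<N}\frac{N-|s|}{N^2}e^{is\theta}=\Big(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\Big)^2$$

takes values in $[0,1]$. It has mean $1/N$, and $F_N(0)=1$.

If $k$ is odd, take $N=(k+1)/2$, $W=F_N$ and $B=e^{iN\theta}F_N$. The frequencies of $B$ are $1,\dots,k$, and the other claims are immediate.

If $k$ is even, take $N=k+1$, $U=F_N(\theta/2)$ and $U'=F_N(\theta/2+\pi)$. Since $N$ is odd, the double-angle formula gives $UU'=F_N(\theta)/N^2$. Put

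$$W=\frac{U+U'-2UU'}{1-N^{-2}},\qquad B=\frac{e^{iN\theta/2}(U-U')}{1-N^{-2}} .$$

The sum $U+U'$ keeps only the terms of the kernel with even $s$. Hence $W$ is an even real trigonometric polynomial in $\theta$ of degree at most $k$. Its mean is

$$\frac{2/N-2/N^3}{1-N^{-2}}=\frac2{k+1}.$$

The difference $U-U'$ keeps only the terms with odd $s$, for which $|s|\le N-2$. Hence $B$ has real coefficients and frequencies $(N+s)/2\in\{1,\dots,k\}$.

At $\theta=0$ we have $U=1$ and $U'=N^{-2}$, so $W(0)=B(0)=1$. Finally,

$$U+U'-2UU'-|U-U'|=2\min(U,U')\big(1-\max(U,U')\big)\ge0,$$

which gives $W\ge|B|$. ∎
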